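# Multiscale Batch Expansion: Removing the Condition Number from Batch Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-Expansion Training (BET) minimizes a regularized loss using only full passes over prefixes of a dataset that is shuffled once. Dereziński et al. proved that it reaches error $\epsilon$ with $\tilde O(\kappa/(\lambda\epsilon))$ data accesses, where $\lambda$ is the regularization parameter and $\kappa$ is the convergence constant of the inner optimizer. For first-order optimizers, $\kappa$ grows polynomially in $1/\lambda$. We give a method that also uses only prefix passes and has no such factor. For $\beta$-smooth losses it needs $O(\log(1/\delta)/(\lambda\epsilon))+\tilde O(\beta/\lambda)$ accesses to succeed with probability $1-\delta$, and the first term is optimal among all algorithms. For losses that are only Lipschitz it needs $\tilde O(1/(\lambda\epsilon))$. We also settle the original black-box model, whose data-access complexity is $\Theta(\kappa\log(1/\delta)/(\lambda\epsilon))$.

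## 1 Introduction

A stochastic optimizer may read any example at unit cost. A batch optimizer works more rigidly: each step evaluates one model on an entire batch and pays for the size of that batch. Batch-Expansion Training [1] lowers this price by running a batch optimizer on growing prefixes of a randomly permuted dataset. It is natural to ask how close prefix passes can come to the efficiency of stochastic gradient descent (SGD).

Consider linear prediction with regularization $\lambda$ and losses that are $G$-Lipschitz in the model. Write
$$n_\epsilon=\frac{G^2}{\lambda\epsilon},\qquad \Lambda=\lceil\log_2 n_\epsilon\rceil .$$
SGD reaches error $\epsilon$ with probability $1-\delta$ after $O(n_\epsilon\log(1/\delta))$ accesses [6]. The main theorem of [1] gives BET the bound
$$O\big(\kappa\, n_\epsilon\,(\log\log(1/\epsilon)+\log(1/\delta))\big),\tag{1}$$
when each step of the inner optimizer multiplies the error by at most $1-1/\kappa$. On logistic regression this is $\tilde O(\lambda^{-2}\epsilon^{-1})$ with gradient descent and $\tilde O(\lambda^{-3/2}\epsilon^{-1})$ with acceleration. The authors expect $\tilde O(\lambda^{-1}\epsilon^{-1})$ on problems where a quasi-Newton method has small $\kappa$, but do not prove it.

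We propose Multiscale BET, which attains that last rate in the worst case. It makes few passes over long prefixes and many passes over short ones. The short passes correct a gradient estimate at every dyadic time scale, and an averaging rule on the same scales keeps momentum from amplifying the errors.

Theorem 1 replaces $\kappa$ in (1) by $\Lambda^3$ for all convex Lipschitz losses, without assuming that a linearly convergent optimizer exists. For $\beta$-smooth losses it gives the optimal bound $O(n_\epsilon\log(1/\delta))$ as soon as $\epsilon\le G^2/(\beta\Lambda^6)$. Up to logarithms, the comparison is as follows.

| | $\beta$-smooth loss, $\beta\ge\lambda$ | Lipschitz loss (via smoothing) |
|---|---|---|
| BET with accelerated gradient descent | $n_\epsilon\sqrt{\beta/\lambda}$ | $n_\epsilon^{3/2}$ |
| Multiscale BET | $n_\epsilon$ | $n_\epsilon$ |
| Lower bound for any algorithm | $n_\epsilon$ | $n_\epsilon$ |

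Our method uses the prefix gradients directly, rather than through a black-box optimizer. Theorem 2 shows that it has to leave the black-box model. There the $\log\log$ term in (1) can be deleted, and the resulting bound is optimal up to a constant.

## 2 Related Work

Increasing sample sizes have been analyzed in [2, 3], and after BET in [4, 5]. Mokhtari and Ribeiro [4] give guarantees in expectation for linearly convergent inner methods. Their accelerated batch variant costs the sample size times the square root of the condition number, as in the first row of the table. The SAGA and SVRG variants in [3, 4] need random access to individual examples.

With unrestricted access, the rate $n_\epsilon\log(1/\delta)$ is already known [6]. Our contribution is to reach it at the prices of the batch model. Stochastic methods can be simulated by subtracting prefix gradients, but $T$ equal disjoint mini-batches with $n$ examples in total then cost order $Tn$. This turns SGD into an $n_\epsilon^2$ method, and accelerated mini-batch SGD [7] into an $n_\epsilon\sqrt{\beta/\lambda}$ method. A simulation of streaming SVRG [8, 9] has a leading term free of the condition number, but its inner loop costs order $(\beta/\lambda)^2$. Our additive term is nearly linear in $\beta/\lambda$, which is what makes the result hold for small $\lambda$ and for nonsmooth losses.

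Statistical preconditioning [10, 11] combines a large batch with a small one, and relies on their Hessians being similar. Jin et al. [12] trade full-batch queries against single-example queries. Multilevel methods on nested subsamples appear in [13, 14]. To our knowledge, none of these works gives the rate $\tilde O(n_\epsilon)$ with prefix passes for all $\lambda$.

Several of our ingredients are borrowed:

- The gradient estimator is the nested, or binary-tree, estimator of [15, 16].
- Acceleration by iterate averaging and optimistic steps follows [17, 18].
- Pulling the iterate toward a snapshot is the idea of Katyusha [19].
- Smoothing follows [20], and Lemma 2 is a version of the fast-rate bound of [21].
- The lower bound hides random directions, as in [22].

The new step in the algorithm is to average both momentum sequences over all dyadic scales. This allows a correction that is used for $\tau$ steps to be computed from only about $\tau^2$ examples.

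## 3 Multiscale Batch Expansion

Let $z_i=(x_i,y_i)$, $i=1,\dots,N$, be a dataset listed in uniformly random order. Put $\ell_{z}(w)=\ell(\langle w,\phi(x)\rangle,y)$. For a set $S$ of examples, define
$$\hat f_S(w)=\frac1{|S|}\sum_{z\in S}\ell_z(w)+\frac\lambda2\|w\|^2,\qquad \hat g_S=\hat f_S-\min\hat f_S .$$
The subscript $n$ refers to the first $n$ examples, and no subscript refers to the full dataset. The minimizer of $\hat f$ is $w^*$. The goal is a model with $\hat g(w)\le\epsilon$.

### 3.1 Prefix passes

A *pass* computes the gradient of the objective on the first $n$ examples at one point, and costs $n$ data accesses. As usual for nonsmooth problems, the scalar loss may first be replaced by a smoothed version. We write $F_S$ for $\hat f_S$ with the loss currently in use.

A *block* is a set of consecutive positions $C=\{i+1,\dots,j\}$. Its gradient can be obtained from two passes:
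$$\nabla F_C(w)=\frac{j\,\nabla F_j(w)-i\,\nabla F_i(w)}{j-i}.\tag{2}$$
The price of a block is thus set by where it ends. Small blocks are cheap only if they lie near the front, so we cannot afford many of them.

### 3.2 Corrections at dyadic scales

For $t\ge1$, let $\tau_t$ be the largest power of two dividing $t$, and let
$$t^-=t-\tau_t,\qquad \mathcal N(t)=\{t-1,\ t-2,\ t-4,\ \dots,\ t-\tau_t\}.$$
We estimate the gradient at step $t$ by adding a correction to the estimate from step $t^-$. That correction remains in use for $\tau_t$ steps.

Among $T$ steps, about $T/\tau$ have $\tau_t=\tau$. If each gets a block of size $\tau^2$, these blocks occupy about $T\tau$ positions and cost about $T^2$ accesses in total. An accelerated method has $T^2\approx\beta/\lambda$, so every scale costs about $\beta/\lambda$. What remains is to design an accelerated method that tolerates blocks this small.

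### 3.3 The algorithm

Stage $k$ has an *anchor block* $A_k$ and *correction blocks* $C_{k,1},\dots,C_{k,T_k}$, with $|C_{k,t}|=b\tau_t^2$. All blocks are disjoint. The correction blocks of all stages come first in the dataset, sorted by increasing size. They are followed by $A_1,\dots,A_\Lambda$. The parameters are specified in Section 4.

> **Algorithm 1: Multiscale BET**
>
> Set $\bar w_0=0$. For $k=1,\dots,\Lambda$, with the parameters $T,\alpha,\eta,\rho$ of stage $k$:
>
> 1. Set $w_0=v_0=\bar w_{k-1}$, $\ h_0=\nabla F_{A_k}(w_0)$ and $q_0=0$. Let $\Pi$ be the projection onto the ball $\mathcal B$ of radius $\rho$ around $w_0$.
> 2. For $t=1,\dots,T$, compute
> $$v_t=\Pi\left(\frac{\sum_{s\in\mathcal N(t)}v_s-\eta\,(h_{t^-}+q_{t-1})}{|\mathcal N(t)|}\right),\qquad w_t=\frac{\sum_{s\in\mathcal N(t)}w_s+\alpha v_t}{|\mathcal N(t)|+\alpha},$$
> $$q_t=\nabla F_{C_{k,t}}(w_t)-\nabla F_{C_{k,t}}(w_{t^-}),\qquad h_t=h_{t^-}+q_t .$$
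> 3. Set $\bar w_k=\frac1T\sum_{t=1}^Tw_t$.
>
> Return $\bar w_\Lambda$. Every block gradient is computed by (2).

### 3.4 Discussion

Like BET, Algorithm 1 shuffles once, expands its longest prefix from stage to stage, and sees the data only through averages over prefixes. Unlike BET, it returns to short prefixes after reading long ones, and it prescribes its own update rule. We assume exact arithmetic and have not optimized the constants.

## 4 Complexity Analysis

**Assumptions.** The scalar loss $\ell(\cdot,y)$ is convex and $L$-Lipschitz, and $\|\phi(x)\|\le B$. We put $G=LB$. Each $\ell_z$ has a $\beta$-Lipschitz gradient, where $\beta=\infty$ means that no smoothness is assumed. Throughout, $n_\epsilon\ge2$ and $\delta\le1/2$, and $O(\cdot)$ hides only absolute constants.

**Parameters.** In stage $k$ let
$$\Delta_k=2^{-k}G^2/\lambda,\qquad \beta_k=\min\{\beta,\ 2^{k+2}\lambda\},\qquad H_k=\beta_k+\lambda .$$
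If $\beta_k<\beta$, the stage uses the Moreau envelope $\min_{a'}\{\ell(a',y)+(a-a')^2/(2\gamma)\}$ with $\gamma=\Delta_k/(4L^2)$. The envelope is convex, $L$-Lipschitz and $(1/\gamma)$-smooth, and it lies between $\ell-\gamma L^2/2$ and $\ell$. In either case, the regularized loss of each example is convex and $H_k$-smooth, and
$$\hat f_S-\Delta_k/8\le F_S\le\hat f_S\quad\text{for every }S.\tag{3}$$

Let $K_k$ be the least positive integer $K$ with $2^K-1\ge64K\sqrt{H_k/\lambda}$. Then $10\le K_1\le\dots\le K_\Lambda$. Dropping the stage index, set
$$T=2^K-1,\qquad \alpha=32K/T,\qquad \eta=\alpha/\lambda,\qquad \rho=\sqrt{2\Delta/\lambda}.$$
These choices give
$$\alpha\eta H=\alpha^2H/\lambda\le1/4.\tag{4}$$
Finally, the block sizes are determined by
$$p=\lceil\log(64\Lambda K_\Lambda/\delta)\rceil,\quad b=10^4p,\qquad p_k=\lceil\log(8/\delta)\rceil+\Lambda-k,\quad |A_k|=2^{k+13}p_k .$$
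Let $m$ be the total size of all blocks. It is at most the number of data accesses.

**Theorem 1.** *Suppose $N\ge2m$. With probability at least $1-\delta$, Algorithm 1 returns a model with $\hat g(\bar w_\Lambda)\le\epsilon$. Its data-access complexity is*
$$O\left(n_\epsilon\log\frac1\delta+\min\Big\{\frac\beta\lambda\Lambda^5,\ n_\epsilon\Lambda^3\Big\}\log\frac\Lambda\delta\right),$$
*and it makes $O(\min\{\Lambda^2\sqrt{1+\beta/\lambda},\ \Lambda\sqrt{n_\epsilon}\})$ passes.*

**Proof.** We measure progress on the set $V$ of the $N-m$ examples that are never loaded. The first lemma says that each stage halves the error on $V$.

**Lemma 1.** *For each $k$, there is an event of probability at least $1-2e^{-p_k}-16K_ke^{-p}$ on which*
$$\hat g_V(\bar w_{k-1})\le\Delta_k\quad\text{implies}\quad\hat g_V(\bar w_k)\le\Delta_k/2 .$$

The second lemma compares a random subset with the full dataset.

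**Lemma 2.** *Let $S$ be a uniformly random subset of size $n$, let $x\ge1$, and put $\Gamma=1152\,G^2x/(\lambda n)$. With probability at least $1-2e^{-x}$, for all $w$,*
$$\hat g(w)\le\tfrac43\big(\hat g_S(w)+\Gamma\big),\qquad \hat g_S(w)\le\tfrac54\hat g(w)+2\Gamma .$$

Both lemmas are proved in Appendix A.

*Accuracy.* For every set $S$ we have $\hat g_S(0)\le\max_r(Gr-\lambda r^2/2)=\Delta_1$. By Lemma 1 and induction, $\hat g_V(\bar w_\Lambda)\le\Delta_\Lambda/2\le\epsilon/2$. Now apply Lemma 2 to $V$ with $x=p_\Lambda$. Since $|V|\ge m\ge2^{13}n_\epsilon p_\Lambda$, we have $\Gamma\le\epsilon/4$, and hence $\hat g(\bar w_\Lambda)\le\epsilon$. The failure probability is at most
$$\sum_k2e^{-p_k}+16\Lambda K_\Lambda e^{-p}+2e^{-p_\Lambda}\le0.4\,\delta+\delta/4+\delta/4<\delta .$$

*Cost.* Put $\bar T=\sum_k2^{K_k}$. At most $\bar T2^{-j-1}$ correction blocks have size $b4^j$. They all end by position
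$$\sum_{i\le j}\bar T2^{-i-1}\,b4^i\le b\bar T2^j .$$
Each needs at most four passes, so the blocks of one size cost at most $2b\bar T^2$ together. There are $K_\Lambda$ sizes.

The anchor $A_k$ needs two passes and ends by position $b\bar T^2+\sum_{i\le k}|A_i|$. Therefore the total cost is at most
$$2(K_\Lambda+\Lambda)\,b\bar T^2+2\sum_{j=0}^{\Lambda-1}(j+1)\,2^{\Lambda-j+13}(p_\Lambda+j).\tag{5}$$
The last sum is $O(2^\Lambda p_\Lambda)=O(n_\epsilon\log(1/\delta))$.

Minimality of $K_k$ gives $2^{K_k}=O(K_k\sqrt{H_k/\lambda})$ and $K_k=O(\Lambda)$. Since $H_k/\lambda=1+\min\{\beta/\lambda,2^{k+2}\}$, it follows that
$$\bar T=O\big(\min\{\Lambda^2\sqrt{1+\beta/\lambda},\ \Lambda\sqrt{n_\epsilon}\}\big).$$
The number of passes is at most $4\bar T$. Substituting this bound and $b=O(\log(\Lambda/\delta))$ into (5) gives the stated complexity, because $\Lambda^5\log(\Lambda/\delta)=O(n_\epsilon\log(1/\delta))$. ∎

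When $\epsilon\le G^2/(\beta\Lambda^6)$, the complexity is $O(n_\epsilon\log(1/\delta))$. No algorithm does better in the worst case, even with random access (Appendix B.1). For the logistic loss the condition reads $\epsilon\le4/\Lambda^6$, so it involves $\lambda$ only through a logarithm.

The condition $N\ge2m$ concerns only sampling without replacement. If the sequence is instead drawn once, independently and uniformly from the dataset, the theorem holds for every $N$. Lemma 1 then holds with $\hat g$ in place of $\hat g_V$ (see the end of Appendix A.2), and Lemma 2 is not needed.

We now turn to the model of [1]. There the data are reached through a routine that costs $n$ accesses per call and satisfies
$$\hat g_n(\mathrm{Update}(w,n))\le(1-1/\kappa)\,\hat g_n(w)\quad\text{for all }w,n.\tag{6}$$
Algorithm 3 of [1], with initial size one, starts from $w_0=0$. It obtains $w_t$ from $w_{t-1}$ by $\lceil\kappa\log6\rceil$ updates on the first $2^t$ examples. We cap this size at $N$.

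**Theorem 2.**

*(a) For a suitable number of stages, this algorithm has error at most $\epsilon$ with probability at least $1-\delta$, and data-access complexity $O(\kappa n_\epsilon\log(1/\delta))$.*

*(b) There is an absolute constant $c>0$ with the following property. Let $\kappa\ge4$, $\delta\le c$ and $n_\epsilon\ge1/c$. Consider any randomized algorithm that sees the data only through $\mathrm{Update}$, with arbitrary adaptive arguments and arbitrary output, and whose cost is at most $c\,\kappa n_\epsilon\log(1/\delta)$. There are a dataset satisfying the assumptions with $\beta=\infty$, and a routine satisfying (6), on which its error exceeds $\epsilon$ with probability greater than $\delta$.*

**Proof.** Part (b) is proved in Appendix B.2. For (a), we use the standard device of giving smaller failure probabilities to the early, cheap stages.

Suppose there are $T$ stages, and put $x_t=\log(4/\delta)+T-t$ and $\Gamma_t=1152\,G^2x_t/(\lambda2^t)$. With probability at least $1-\sum_t2e^{-x_t}\ge1-\delta$, the conclusion of Lemma 2 holds with $\Gamma_t$ at every stage. It holds trivially once the prefix is the whole dataset. A stage divides the error on its own prefix by at least six, so
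$$\hat g(w_t)\le\tfrac43\Big(\tfrac16\big(\tfrac54\hat g(w_{t-1})+2\Gamma_t\big)+\Gamma_t\Big)\le\tfrac13\hat g(w_{t-1})+2\Gamma_t .$$
Unrolling the recursion gives
$$\hat g(w_T)\le\frac{G^2}{\lambda2^T}\Big(\frac12+2304\sum_{j\ge0}(2/3)^j\big(\log(4/\delta)+j\big)\Big)=O\Big(\frac{G^2\log(1/\delta)}{\lambda2^T}\Big).$$
Thus $2^T=O(n_\epsilon\log(1/\delta))$ suffices, and the cost is $O(\kappa2^T)$. ∎

## 5 Conclusions

The factor $\kappa$ in the complexity of BET comes from treating the optimizer as a black box. It is unavoidable in that model, and it disappears when the prefix gradients are used directly. For smooth losses and $\epsilon\le G^2/(\beta\Lambda^6)$, prefix passes are as efficient as random access, up to a constant. For general Lipschitz losses, a factor $O(\Lambda^3\log(2\Lambda))$ separates our upper and lower bounds, and we do not know whether it can be removed.

## References

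[1] M. Dereziński, D. Mahajan, S. S. Keerthi, S. V. N. Vishwanathan, M. Weimer. Batch-Expansion Training: An efficient optimization framework. AISTATS, 2018. arXiv:1704.06731.

[2] R. Byrd, G. Chin, J. Nocedal, Y. Wu. Sample size selection in optimization methods for machine learning. Math. Program., 2012.

[3] H. Daneshmand, A. Lucchi, T. Hofmann. Starting small: Learning with adaptive sample sizes. ICML, 2016.

[4] A. Mokhtari, A. Ribeiro. First-order adaptive sample size methods to reduce complexity of empirical risk minimization. NeurIPS, 2017.

[5] D. Newton, R. Bollapragada, R. Pasupathy, N. K. Yip. A retrospective approximation approach for smooth stochastic optimization. arXiv:2103.04392.

[6] N. Harvey, C. Liaw, S. Randhawa. Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843.

[7] S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. SIAM J. Optim., 2013.

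[8] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[9] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.

[10] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

[11] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.

[12] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. arXiv:2509.02526.

[13] V. Braglia, A. Kopaničáková, R. Krause. A multilevel approach to training. arXiv:2006.15602.

[14] F. Marini, M. Porcelli, E. Riccietti. A multilevel stochastic regularized first-order method with application to finite sum minimization. arXiv:2412.11630.

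[15] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[16] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.

[17] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.

[18] P. Joulani, A. Raj, A. György, C. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. ICML, 2020.

[19] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[20] Y. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.

[21] K. Sridharan, S. Shalev-Shwartz, N. Srebro. Fast rates for regularized objectives. NeurIPS, 2008.

[22] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[23] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

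[24] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[25] D. Gross, V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.

## A Proof Details for Theorem 1

### A.1 A deterministic bound for one stage

Fix a stage and drop its index. All $v_t$ and $w_t$ lie in $\mathcal B$. Let $F=F_V$, and let $D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. Like every convex $H$-smooth function, $F$ satisfies
$$\|\nabla F(x)-\nabla F(y)\|^2\le2H\,D(x,y).\tag{7}$$
Define the estimation errors
$$\xi=h_0-\nabla F(w_0),\qquad e_t=q_t-\big(\nabla F(w_t)-\nabla F(w_{t^-})\big).$$
For a point $u\in\mathcal B$, put
$$\mathcal D=\sum_tD(w_{t^-},w_t),\qquad R^2=\sum_t\tau_t^2\|e_t\|^2,\qquad M=\sum_t\tau_t\langle e_t,v_t-u\rangle .$$
Sums over $t$ run from $1$ to $T$.

**Lemma 3.** *For every $u\in\mathcal B$, the output $\bar w$ of the stage satisfies*
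$$F(\bar w)-F(u)\le\frac{F(w_0)-\min F+\Delta}{32}+2\rho\|\xi\|+\frac{\alpha|M|+9\alpha\eta R^2-\mathcal D/2}{32K}.$$
*Moreover, $\|w_t-w_{t^-}\|\le2\alpha\rho\tau_t$ for every $t$.*

**Proof.** The pairs $(s,t)$ with $s\in\mathcal N(t)$ and $t-s=2^j$ form the path $0,\,2^j,\,2\cdot2^j,\dots,2^K-2^j$. Hence, for any numbers $c_t$,
$$\sum_t\sum_{s\in\mathcal N(t)}(c_t-c_s)=\sum_{j=0}^{K-1}\big(c_{2^K-2^j}-c_0\big).\tag{8}$$

*Step 1: the sequence $w_t$.* The definition of $w_t$ can be written as
$$\sum_{s\in\mathcal N(t)}(w_t-w_s)+\alpha(w_t-u)=\alpha(v_t-u).$$
Take the inner product with $\nabla F(w_t)$, and use
$$\langle\nabla F(w_t),w_t-x\rangle=F(w_t)-F(x)+D(x,w_t).$$
Discard all divergences except those with $x=w_{t^-}$, and sum over $t$. By (8) and convexity,
$$\alpha T\big(F(\bar w)-F(u)\big)\le K\big(F(w_0)-\min F\big)-\mathcal D+\alpha\sum_t\langle\nabla F(w_t),v_t-u\rangle.\tag{9}$$

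*Step 2: the sequence $v_t$.* Put $\tilde h_t=h_{t^-}+q_{t-1}$. The optimality condition for the projection gives
$$2\eta\langle\tilde h_t,v_t-u\rangle\le2\sum_{s\in\mathcal N(t)}\langle v_s-v_t,v_t-u\rangle=\sum_{s\in\mathcal N(t)}\big(\|v_s-u\|^2-\|v_t-u\|^2-\|v_t-v_s\|^2\big).$$
Sum over $t$ using (8), and keep only the endpoint of the path with $j=0$. This yields
$$\sum_t\langle\tilde h_t,v_t-u\rangle\le\frac{K\rho^2-E^2}{2\eta},\qquad E^2:=\|v_T-u\|^2+\sum_t\sum_{s\in\mathcal N(t)}\|v_t-v_s\|^2.\tag{10}$$

*Step 3: the errors.* For $1\le s\le T$, let $I_s=\{s,\dots,s+\tau_s-1\}\subseteq\{1,\dots,T\}$. The map $t\mapsto t^-$ clears the lowest nonzero binary digit. So the nonzero members of the chain $t,t^-,(t^-)^-,\dots$ are exactly the $s$ with $t\in I_s$. Consequently,
$$\nabla F(w_t)=\tilde h_t+(q_t-q_{t-1})-\xi-\sum_{s:\,t\in I_s}e_s.\tag{11}$$
We bound the contribution of each of the last three terms to the sum in (9).

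The term $\xi$ contributes at most $2\rho T\|\xi\|$.

By (7), $(\sum_t\|q_t\|^2)^{1/2}\le\sqrt{2H\mathcal D}+R$. Summation by parts and Cauchy–Schwarz then give
$$\sum_t\langle q_t-q_{t-1},v_t-u\rangle=\sum_{t<T}\langle q_t,v_t-v_{t+1}\rangle+\langle q_T,v_T-u\rangle\le\big(\sqrt{2H\mathcal D}+R\big)E .$$

For the last term of (11), expand $v_t-v_s$ along the chain from $t$ to $s$. For $r\in I_s\setminus\{s\}$, the difference $v_r-v_{r^-}$ occurs for exactly $\tau_r$ values of $t\in I_s$. Thus
$$\sum_s\sum_{t\in I_s}\langle e_s,v_t-u\rangle=M+\sum_s\sum_{r\in I_s\setminus\{s\}}\tau_r\langle e_s,v_r-v_{r^-}\rangle .$$
Group the pairs $(s,r)$ by the integer $i\ge1$ for which $\tau_r=2^{-i}\tau_s$. Within one group, each $s$ occurs at most $2^{i-1}$ times. Each $r$ occurs at most once, because intervals $I_s$ of equal length are disjoint. By Cauchy–Schwarz, the group contributes at most $2^{-i}\,2^{(i-1)/2}RE$ in absolute value. Since $\sum_{i\ge1}2^{-(i+1)/2}<2$, the left-hand side has absolute value at most $|M|+2RE$.

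Combining these bounds with (10) and maximizing over $E$,
$$\begin{aligned}\sum_t\langle\nabla F(w_t),v_t-u\rangle&\le\frac{K\rho^2-E^2}{2\eta}+\big(\sqrt{2H\mathcal D}+3R\big)E+2\rho T\|\xi\|+|M|\\&\le\frac{K\rho^2}{2\eta}+2\eta H\mathcal D+9\eta R^2+2\rho T\|\xi\|+|M|.\end{aligned}$$
Insert this into (9). The first claim follows from $\alpha T=32K$, $\ \alpha\rho^2/(2\eta)=\Delta$ and (4).

*Step 4: displacement.* Let $r=t^-+i$ with $1\le i\le\tau_t$. Since $2\tau_t$ divides $t^-$, we have $\tau_r\le i$. So $\mathcal N(r)\subseteq\{t^-,\dots,r-1\}$, and
$$\|w_r-w_{t^-}\|\le\max_{s\in\mathcal N(r)}\|w_s-w_{t^-}\|+2\alpha\rho .$$
Induction on $i$ gives $\|w_r-w_{t^-}\|\le2\alpha\rho i$. ∎

### A.2 Adaptive sampling without replacement

We use the following inequality. Let $d_i$ be martingale differences in a Hilbert space with $\|d_i\|\le c$. For all $\nu,x>0$,
$$\Pr\Big(\Big\|\sum_id_i\Big\|>\sqrt{2\nu x}+cx\ \text{ and }\ \sum_i\mathbb E_{i-1}\|d_i\|^2\le\nu\Big)\le2e^{-x}.\tag{12}$$
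This is the Bernstein form of [23, Theorem 3.4], applied to the martingale stopped before its predictable variation exceeds $\nu$.

**Lemma 4.** *Draw $Z_1,\dots,Z_m$ without replacement from $N\ge2m$ examples, and let $Q$ denote the average over the examples left at the end. Let $X_i$ be functions from examples to a Hilbert space, determined by $Z_1,\dots,Z_{i-1}$, with $\|X_i\|\le a$ everywhere. Suppose that at most $r$ of them are nonzero. Put*
$$\Xi=\sum_i\big(X_i(Z_i)-QX_i\big),\qquad U=\sum_iQ\|X_i\|^2 .$$
*Let $1\le x\le r$ and $J=1+\lceil\log_2(r/x)\rceil$. Then:*

*(i) $\|\Xi\|\le8a\sqrt{rx}$ with probability at least $1-2e^{-x}$.*

*(ii) $\|\Xi\|^2\le96xU+560a^2x^2$ with probability at least $1-4Je^{-x}$.*

**Proof.** Let $P_i$ be the average over the examples left before draw $i$, so that $Q=P_{m+1}$. Put $W=\sum_iP_i\|X_i\|^2\le ra^2$. For every function $\psi$,
$$P_j\psi-P_{j+1}\psi=\frac{\psi(Z_j)-P_j\psi}{N-j}.$$
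Summing this identity over $j\ge i$ expresses $P_i-Q$ through the draws. This gives two martingale representations:
$$\Xi=\sum_j\big(\tilde X_j(Z_j)-P_j\tilde X_j\big),\qquad \tilde X_j=X_j+\frac1{N-j}\sum_{i\le j}X_i,$$
$$W-U=\sum_j\big(\chi_j(Z_j)-P_j\chi_j\big),\qquad \chi_j=\frac1{N-j}\sum_{i\le j}\|X_i\|^2 .$$

Since $j\le m\le N-j$, we have $\|\tilde X_j\|\le2a$, $\ 0\le\chi_j\le a^2$, and
$$\|\tilde X_j\|^2\le2\|X_j\|^2+\frac2m\sum_{i\le j}\|X_i\|^2 .$$
Also $P_j\psi\le2P_i\psi$ for $\psi\ge0$ and $i\le j$. So the first martingale has increments at most $4a$ and predictable variation at most $6W$. The second has increments at most $a^2$ and predictable variation at most $2a^2W$.

Fix $\nu$. By (12), each of the following implications fails with probability at most $2e^{-x}$:
$$W\le\nu\ \Rightarrow\ \|\Xi\|\le\sqrt{12\nu x}+4ax,\qquad\quad W\le\nu\ \Rightarrow\ W-U\le2a\sqrt{\nu x}+a^2x .$$
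The first, with $\nu=ra^2$, proves (i).

For (ii), require both implications for all $\nu=2^ja^2x$ with $0\le j<J$. Take the smallest such $\nu$ with $\nu\ge W$. Then $\nu\le2W+a^2x$ and $W\le U+\nu/4+5a^2x$, so $\nu\le4U+22a^2x$. Finally, $\|\Xi\|^2\le24\nu x+32a^2x^2\le96xU+560a^2x^2$. ∎

For independent draws with common law $Q$, the lemma holds without any condition on $N$. In that case $\Xi$ is already a martingale sum and $W=U$.

### A.3 Proof of Lemma 1

Reveal the $m$ loaded examples block by block, in the order in which Algorithm 1 uses the blocks. This is a fixed rearrangement of positions, so it gives a uniform sample without replacement. All examples outside a block cancel in (2). Hence $w_t$ and $v_t$ are determined before $C_{k,t}$ is revealed. We apply Lemma 4 twice, with $Q$ the average over $V$.

*The anchor.* For positions in $A_k$, let $X_i(z)$ be the gradient at $w_0$ of the current unregularized loss of $z$, divided by $|A_k|$. Set all other $X_i$ to zero. Then $\Xi=\xi$ and $a=G/|A_k|$. By (i), with probability at least $1-2e^{-p_k}$,
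$$2\rho\|\xi\|\le16\rho G\sqrt{p_k/|A_k|}=\Delta/4.\tag{13}$$

*The corrections.* Let $Y_t(z)=\nabla F_{\{z\}}(w_t)-\nabla F_{\{z\}}(w_{t^-})$. The displacement bound of Lemma 3 and (4) give
$$\|Y_t(z)\|^2\le(2\alpha\rho H\tau_t)^2\le2H\Delta\,\tau_t^2 .$$
Applying (7) to each example and averaging over $V$ gives $\sum_tQ\|Y_t\|^2\le2H\mathcal D$.

To control $M$ and $R$ at once, define the linear map
$$\mathcal J_ty=\big(\langle y,v_t-w_0\rangle/\rho,\ \ y,\ \ (0,\dots,0,y,0,\dots,0)\big).$$
Its last component has $T$ slots, with $y$ in slot $t$. We have $\|\mathcal J_ty\|^2\le3\|y\|^2$.

For positions in $C_{k,t}$, let $X_i=\mathcal J_tY_t/(b\tau_t)$. Set all other $X_i$ to zero. Since $|C_{k,t}|=b\tau_t^2$, Lemma 4 applies with
$$\Xi=\sum_t\tau_t\mathcal J_te_t,\qquad a^2=\frac{6H\Delta}{b^2},\qquad U\le\frac{6H\mathcal D}b,\qquad r=b\sum_t\tau_t^2\le\frac{b4^K}2 .$$
For $x=p$ we have $J\le2K+14\le4K$. By (ii) and $b=10^4p$, with probability at least $1-16Ke^{-p}$,
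$$\|\Xi\|^2\le H(\mathcal D+\Delta)/16 .$$

The third component of $\Xi$ has norm $R$. The first two components give $|M|\le\sqrt2\,\rho\|\Xi\|$, simultaneously for all $u\in\mathcal B$. By (4), $2\alpha^2\rho^2H\le\Delta$. Therefore
$$\alpha|M|+9\alpha\eta R^2\le\Big(\frac14+\frac9{64}\Big)(\mathcal D+\Delta)\le\frac{\mathcal D+\Delta}2.\tag{14}$$

*Conclusion.* Suppose that (13) and (14) hold and that $\hat g_V(w_0)\le\Delta$. By strong convexity, the minimizer $u$ of $\hat f_V$ lies in $\mathcal B$. By (3), $F(w_0)-\min F\le2\Delta$. Lemma 3 and (3) now give
$$\hat g_V(\bar w)\le\frac\Delta8+F(\bar w)-F(u)\le\frac\Delta8+\frac{3\Delta}{32}+\frac\Delta4+\frac\Delta{64K}\le\frac\Delta2 .$$
This proves Lemma 1. ∎

### A.4 Proof of Lemma 2

We follow the localization argument of [21]. Let
$$Z(r)=\sup_{\|w-w^*\|\le r}\big|\hat f_S(w)-\hat f_S(w^*)-\hat g(w)\big|.$$
The regularizer cancels in this expression.

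First suppose that $S$ is drawn with replacement. Symmetrization and contraction give $\mathbb EZ(r)\le4Gr/\sqrt n$. Replacing one example changes $Z(r)$ by at most $2Gr/n$. The bounded-differences bound on the moment generating function then gives, for $\theta>0$,
$$\mathbb Ee^{\theta Z(r)}\le\exp\big(4\theta Gr/\sqrt n+\theta^2G^2r^2/(2n)\big).$$

A convex function of a sum of vectors sampled without replacement has no larger expectation than under sampling with replacement ([24, Theorem 4]; see [25] for the vector case). The quantity $e^{\theta Z(r)}$ is convex in the vector of sample counts, so the bound carries over. Hence, for $y>0$,
$$\Pr\big(Z(r)>(4+\sqrt{2y})\,Gr/\sqrt n\big)\le e^{-y}.$$

For each $j\ge0$, apply this with $r_j=2^j\cdot192(G/\lambda)\sqrt{x/n}$ and $y=x+j$. Note that $4+\sqrt{2(x+j)}\le6\cdot2^j\sqrt x$. So with probability at least $1-2e^{-x}$, we have $Z(r_j)\le\lambda r_j^2/32$ for all $j$.

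For $j=0$ this bound equals $\Gamma$. If $r_{j-1}<\|w-w^*\|\le r_j$, it is at most $\hat g(w)/4$, by strong convexity. Thus, for all $w$,
$$\tfrac34\hat g(w)-\Gamma\le\hat f_S(w)-\hat f_S(w^*)\le\tfrac54\hat g(w)+\Gamma .$$
The left inequality gives the first claim, and also $\hat g_S(w^*)\le\Gamma$. Adding the latter to the right inequality gives the second claim. ∎

## B Lower Bounds

### B.1 All algorithms

We recall the standard two-point argument. Let $n_\epsilon\ge16$, $\ \delta\le1/8$ and $\mu=2/\sqrt{n_\epsilon}$. Take the losses $-Gyw$ on the real line, where $y=\pm1$ has mean either $\mu$ or $-\mu$. These losses have $\beta=0$.

Since $\hat g(0)=2\epsilon$, the sign of an $\epsilon$-accurate model identifies the mean. The Kullback–Leibler divergence between the two laws of $n$ independent labels is at most $3n\mu^2$. By the Bretagnolle–Huber inequality, error probability at most $\delta$ under both laws requires $2\delta\ge\frac12e^{-3n\mu^2}$. That is,
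$$n\ge\frac{n_\epsilon}{12}\log\frac1{4\delta}.$$
Letting $N\to\infty$ transfers the bound to randomly permuted datasets.

### B.2 Proof of Theorem 2(b)

We build a dataset whose minimizer has a component along a hidden direction. With probability larger than $\delta$, no short prefix reveals this direction. On long prefixes, the optimizer reveals it slowly.

**The dataset.** Rescaling the features, the model and the loss preserves $n_\epsilon$. So assume $\lambda=L=1$ and $B=2$. Choose $\mu\le1/12$ with $1/\mu$ an integer and $2048\epsilon\le\mu^2\le8192\epsilon$, which is possible when $n_\epsilon$ is large. Put
$$r=\lfloor\kappa\rfloor,\qquad \bar n=\big\lfloor\log(1/\delta)/(18\mu^2)\big\rfloor .$$
It suffices to rule out algorithms of cost at most $r\bar n/8$.

A model is a triple $w=(s,\omega,\zeta)\in\mathbb R\times(\mathbb R^d)^r\times\mathbb R^N$. Let $u_1,\dots,u_r$ be independent, with $u_j$ a uniformly random unit vector in the $j$-th copy of $\mathbb R^d$. Set $u=r^{-1/2}\sum_ju_j$ and $a=\langle\omega,u\rangle$. Take $N$ to be a large multiple of $8/\mu$, and use the following examples.

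| Type | Fraction | Loss of example $i$ |
|---|---|---|
| signed, $y=\pm1$ | $1/4\pm\mu/2$ | $-ys$ |
| hinge | $1/8$ | $\max\{0,\ \mu s-\mu a-\zeta_i\}$ |
| absolute | $3/8$ | $\mu\lvert a\rvert/6$ |

Each loss is a convex $1$-Lipschitz function of a linear form of norm at most $2$.

Consider the point with $s=7\mu/8$ and $\omega=\mu u/16$, where $\zeta_i=1/N$ on hinge examples and $\zeta_i=0$ elsewhere. For large $N$, all hinge arguments are positive there, and the gradient of $\hat f$ vanishes. So this point is $w^*$, and
$$\hat g(w)\ge\tfrac12\|\omega-\mu u/16\|^2.\tag{15}$$

**Short prefixes.** Among the first $n$ examples, let $S_n$ be the sum of the signs. Let $n_{\rm h}$ and $n_{\rm a}$ be the numbers of hinge and absolute examples. Define the event
$$\mathcal G=\{\,S_n\le1/(6\mu)\ \text{ and }\ n_{\rm h}\le n_{\rm a}\ \text{ for all }n\le\bar n\,\}.$$
On $\mathcal G$, the minimizer of $\hat f_n$ has $\omega=0$ for every $n\le\bar n$:

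- If $S_n\le0$, the minimizer is $(S_n/n,0,0)$.
- If $S_n>0$, take $s=S_n/(n(1+n_{\rm h}\mu^2))$ and $\omega=0$. Put $\zeta_i=\mu s$ on the hinge examples of the prefix, and $\zeta_i=0$ elsewhere. Give each of these hinges the subgradient $\pi=n\mu s\in[0,1/6]$. The optimality conditions in $s$ and $\zeta$ then hold. The condition in $\omega$ can be met because $n_{\rm h}\pi\le n_{\rm a}/6$.

We next bound $\Pr(\mathcal G)$, first for independent draws. The sequence of examples interleaves two independent subsequences. The first consists of hinge and absolute examples, with hinges having probability $1/4$. By gambler's ruin, the hinges never take the lead with probability $2/3$.

The second consists of signs with mean $2\mu$. Let $\mathcal E$ be the event that its first $\bar n$ partial sums are at most $1/(6\mu)$. For fair signs, the reflection principle shows that $\Pr_0(\mathcal E)$ is at least the probability that the final sum has absolute value at most $\lfloor1/(6\mu)\rfloor$. So
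$$\Pr\nolimits_0(\mathcal E)\ge c_1\min\{1,\ 1/(\mu\sqrt{\bar n})\}$$
for an absolute constant $c_1>0$. Cauchy–Schwarz applied to the likelihood ratio gives
$$\Pr(\mathcal E)\ge\Pr\nolimits_0(\mathcal E)^2\,(1-4\mu^2)^{\bar n}\ge c_1^2e^{-9\mu^2\bar n}\ge c_1^2\sqrt\delta .$$
Thus $\Pr(\mathcal G)\ge4\delta$ for small $\delta$. For a random permutation and large $N$, it follows that $\Pr(\mathcal G)\ge3\delta$.

**The optimizer.** For $0\le j\le r$, let $w_n^{(j)}$ minimize $\hat f_n$ over the models whose $\omega$ is supported on the first $j$ copies of $\mathbb R^d$. This point does not depend on $u_{j+1},\dots,u_r$.

Define $\mathrm{Update}(w,n)=w_n^{(j)}$ for the least index $j$ that satisfies (6). The index $r$ always qualifies. On $\mathcal G$, every call with $n\le\bar n$ is answered with index $0$.

For $\theta\in[0,1]$, let $\Phi_n(\theta)$ be the minimum of $\hat f_n$ when $a$ is treated as a free variable and $\|\omega\|^2$ is replaced by $a^2/\theta$. At $\theta=0$ we require $a=0$. This function has three properties:

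- It is convex, because $a^2/\theta$ is jointly convex.
- It satisfies $\Phi_n(j/r)=\hat f_n(w_n^{(j)})$, and in particular $\Phi_n(1)=\min\hat f_n$.
- If $\langle\omega,u\rangle^2\le\theta\|\omega\|^2$, then $\hat f_n(w)\ge\Phi_n(\theta)$.

Suppose that $j+2\le r$ and that a query $w$ satisfies
$$\langle\omega,u\rangle^2\le\frac{j+1}r\|\omega\|^2.\tag{16}$$
The three properties give
$$\hat g_n(w_n^{(j+2)})\le\Big(1-\frac1{r-j-1}\Big)\hat g_n(w_n^{(j+1)})\le\Big(1-\frac1\kappa\Big)\hat g_n(w).$$
So the answer to this query has index at most $j+2$.

**What the algorithm can learn.** Fix a permutation in $\mathcal G$ and the random bits of the algorithm. Consider all runs, within the budget, in which each call $(w,n)$ is answered by some $w_n^{(i)}$ with $i\le j$. Let $\mathcal Q_j$ be the set of their queries and outputs. This set is determined by $u_1,\dots,u_j$, and its size is bounded by a function of $r$ and $\bar n$ alone.

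Fix $w\in\mathcal Q_j$, and let $\omega_{>j}$ be the part of $\omega$ in the last $r-j$ copies. Conditionally on $u_1,\dots,u_j$, the variable $\langle\omega,\sum_{i>j}u_i\rangle$ has mean zero and variance $\|\omega_{>j}\|^2/d$. So its absolute value is at most $\|\omega_{>j}\|$, except with probability $1/d$. In that case Cauchy–Schwarz gives (16). For large $d$, a union bound shows that, with probability at least $1/2$, (16) holds for all $j$ and all $w\in\mathcal Q_j$.

On this event, the largest index returned so far grows by at most two at each call with $n>\bar n$. It does not grow at other calls. The budget allows at most $r/8$ calls with $n>\bar n$, so the output belongs to $\mathcal Q_j$ for some $j\le r/4$. Since $r\ge4$, inequality (16) gives $\langle\omega,u\rangle^2\le\|\omega\|^2/2$. Hence $\|\omega-\mu u/16\|^2\ge\frac12(\mu/16)^2$, and by (15),
$$\hat g(w)\ge\mu^2/1024>\epsilon .$$

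Averaged over $u$, the algorithm fails with probability at least $3\delta/2$. It therefore fails with at least this probability for some fixed $u$. ∎
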